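# A SIMPLER PROOF OF THE OUTCOME–ATTRIBUTION SEPARATION VIA PER-EPISODE LABEL CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team's success rate does not reveal which of its members is competent. Anonymous (2026) makes this precise in a model with three independent stages whose success probabilities lie strictly between 0 and 1. Outcomes alone leave competence unidentified under every adaptive policy, while failure labels from a known invertible channel $M$ allow $\sqrt n$-consistent estimation. We give a simpler, self-contained proof of all three parts of that theorem. The negative part follows from one rescaling of the whole population, with no case analysis. The positive parts follow from the mean and the length of a single corrected label. For $n$ independent episodes of a fixed plan with success probability $p$, the argument bounds the mean squared error of the estimated cause probabilities by $(1-p)/(n\,\sigma_{\min}(M)^2)$. This holds for every $n$, uses no limit theorem, and implies the original covariance bound with the same constant.

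## 1 INTRODUCTION

A coordinator of LLM agents has to decide what a failed task says about the agents who attempted it. The implementation may have been wrong, the verification may have been wrong, or two correct contributions may have failed to fit together. The main theorem of *Predictive Coordination of LLM Agents via Semantic Failure Attribution* (Anonymous, 2026, Theorem 1) states that, in a sequential-stage model, success bits cannot separate these explanations, while labels from a known invertible channel can.

The proof in Appendix D.2 of that paper is the only earlier proof of the full theorem that we know, and it is already short. Its work lies in two places. It perturbs one agent and checks four types of plan. It then derives a Gaussian limit for the label frequencies, bounds their multinomial covariance matrix, and carries the bound through the inverse channel. Both computations can be removed.

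**Rescale everyone, and correct each label.** Every plan has one implementer and one final stage. Multiplying all implementation probabilities by $\lambda$ and dividing all final-stage probabilities by $\lambda$ therefore changes no success rate. For the positive parts, we apply $M^{-1}$ to each label before averaging. The resulting vector is unbiased for the cause probabilities, vanishes on success, and has length at most $\sigma_{\min}(M)^{-1}$ on failure. Its second moment is thus at most $(1-p)\,\sigma_{\min}(M)^{-2}$, which is the constant in the theorem.

**Contributions.** **(1)** A proof of the full separation theorem, under its original assumptions, that needs neither cases over plans nor the entries of any covariance matrix (Theorem 1). **(2)** From the same argument, finite-sample bounds for the cause probabilities and stage parameters of a fixed plan, given independent episodes and a known invertible channel (Theorem 1(iii) and Corollary 1).

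**Related work.** The theorem is due to Anonymous (2026), and we keep three steps of that proof: the two-point inequality, which is the simplest case of the method of Le Cam (1973); the recovery of parameters by division; and the diagonalization of the symmetric channel.

The tools that replace the other steps are also known. Scale ambiguity is familiar in product models such as rank-one bandits (Katariya et al., 2016) and multiplicative position effects (Chen et al., 2026). Inverting a known channel goes back at least to randomized response (Warner, 1965), where the squared error of the resulting estimator has been studied in detail (Vinterbo, 2018; Pastore & Gastpar, 2018). Our closest precedent is the method of unbiased estimators of Natarajan et al. (2013), as generalized by van Rooyen & Williamson (2015). They correct each observation with a left inverse of the channel and bound the correction by an operator norm. We use that idea in the Euclidean norm, noting that successful episodes contribute zero.

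Nearby problems include inversion of an estimated confusion matrix (Lipton et al., 2018), inference from masked failure causes (Flehinger et al., 1996), and Bayesian fault diagnosis for agent teams (Wu et al., 2026). Our proofs invoke no result from any of these papers.

## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026), with one change of notation.

**Agents and plans.** There are finitely many agents. A plan $u=(i,j)$ names an implementer $i$ and a verifier $j$, and is a solo plan if $i=j$. An episode has three independent stages, which succeed with probabilities $a_i$, $b_j$ and $k_{ij}$. For $i\ne j$, $k_{ij}$ is the compatibility of the pair. We write $k_{ii}$ for the solo parameter that the source calls $s_i$. The outcome is $Y=1$ if every stage succeeds and $Y=0$ otherwise, so for every plan

$$p(i,j):=\Pr(Y=1)=a_i\,b_j\,k_{ij}.$$

The parameter $\theta=(a,b,k)$ is fixed over time, and each episode uses fresh randomness. Symmetry of $k$ may be imposed or not. An *adaptive policy* chooses each plan from the observed history, possibly at random. We suppress the task context: with several contexts, the statements apply to any chosen one, and the parameters of the others are left unchanged.

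**Causes and labels.** On failure, the cause $C\in\{1,2,3\}$ is the first stage that failed. The observed label $L\in\{1,2,3\}$ is drawn from a known channel $M_{\ell c}=\Pr(L=\ell\mid C=c)$. For $\alpha\in[0,1]$, the symmetric channel $M_\alpha$ has diagonal entries $\alpha$ and off-diagonal entries $(1-\alpha)/2$. As in the source, the *cause distribution* of a plan is the vector $q$ with entries $q_c=\Pr(Y=0,\,C=c)$, of total mass $1-p(u)$.

**Definition 1 (Corrected label).** Let $M$ be invertible, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The *corrected label* of an episode is

$$Z=\begin{cases}M^{-1}e_L & \text{if } Y=0,\\ 0 & \text{if } Y=1.\end{cases}$$

Given $n$ independent episodes of one plan, put $\hat q_n=\frac1n\sum_{t=1}^n Z_t$.

By linearity, $\hat q_n$ is $M^{-1}$ applied to the empirical frequencies of the events $\{Y=0,\,L=\ell\}$. It is therefore exactly the source's moment estimator. Unmarked norms are Euclidean.

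## 3 ANALYSIS: WHY ONE RESCALING AND ONE VECTOR SUFFICE

We state the theorem with explicit constants and then compare the two arguments. Appendix A contains the complete proofs.

**Theorem 1 (Separation theorem of Anonymous, 2026, in finite-sample form).** *In the model of Section 2, suppose every coordinate of $\theta$ lies in $(0,1)$, and let $\kappa=\max_{i,j}k_{ij}$.*

**(i) Outcomes.** *For each $\lambda\in(\kappa,1)$, the parameter $\theta'=(\lambda a,\,b,\,k/\lambda)$ lies in the open unit cube and gives every plan the same outcome law as $\theta$. For every agent $i$, every $n$, every adaptive policy and every estimator $\hat a_i$ based on $n$ outcome-only episodes,*

$$\max_{\vartheta\in\{\theta,\theta'\}}\mathbb E_\vartheta\,|\hat a_i-a_i(\vartheta)|\ \ge\ \tfrac12(1-\lambda)\,a_i .$$

*In particular, $\lambda=(1+\kappa)/2$ gives the lower bound $\Delta_\theta=\frac14(1-\kappa)\min_i a_i>0$ for all agents at once.*

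**(ii) Identification.** *If $M$ is invertible, then $a_i$, $b_j$ and $k_{ij}$ can be recovered from the law of $(Y,L)$ under plan $(i,j)$. The channel $M_\alpha$ is singular only for $\alpha=1/3$, where it has rank one.*

**(iii) Rate.** *If $M$ is invertible, then for $n\ge1$ independent episodes of plan $u$, the estimator $\hat q_n$ is unbiased and*

$$\mathbb E\,\|\hat q_n-q\|^2\ \le\ \frac{1-p(u)}{n\,\sigma_{\min}(M)^2}. \tag{1}$$

*Hence it is $\sqrt n$-consistent. The covariance of $\sqrt n(\hat q_n-q)$ is the same for every $n$, and both its trace and its operator norm are at most $\sigma_{\min}(M)^{-2}(1-p(u))$. For the symmetric channel, $\sigma_{\min}(M_\alpha)=|3\alpha-1|/2$.*

This contains the original statement. The covariance in (iii) is the asymptotic covariance, since it does not depend on $n$. If that term is instead defined through the limit law, the central limit theorem for bounded i.i.d. vectors identifies the same matrix, and plays no role in bounding it. The source prints the last formula without the absolute value and proves it for $\alpha>1/3$. The absolute value is needed below $1/3$.

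Table 1 lists the steps that change.

*Table 1: The two proofs compared.*

| Step | Anonymous (2026), Appendix D.2 | This proof |
|---|---|---|
| Equivalent parameter | Factors $\lambda,\lambda,\lambda^{-1},\lambda^{-2}$ around one agent | Factors $\lambda,\lambda^{-1}$ for everyone |
| Equality of success rates | Four types of plan | One identity |
| Staying in the cube | Four constraints on $\lambda$ | $\kappa<\lambda<1$ |
| $\sqrt n$ rate | Multivariate central limit theorem | Variances add |
| Covariance bound | Multinomial covariance, semidefinite comparison, conservation of mass, conjugation by $M^{-1}$ | Length of one corrected label |

The source's proof ends by passing from $q$ to the stage parameters with the delta method. That step is outside the theorem's statement, but it too has a finite-sample form. For plan $(i,j)$, write $(\rho_1,\rho_2,\rho_3)=(a_i,b_j,k_{ij})$. For $0\le m\le3$, let

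$$S_m=1-\sum_{c\le m}q_c,\qquad \hat S_m=1-\sum_{c\le m}(\hat q_n)_c ,$$

so that $S_m$ is the probability of passing the first $m$ stages. Let $\hat\rho_m$ be $\hat S_m/\hat S_{m-1}$ clipped to $[0,1]$, with $\hat\rho_m=0$ if the denominator vanishes.

**Corollary 1 (Stage parameters).** *Under the assumptions of Theorem 1(iii), for $m=1,2,3$ and every $n\ge1$,*

$$\mathbb E\,(\hat\rho_m-\rho_m)^2\ \le\ \frac{12\,(1-p(u))}{n\,\sigma_{\min}(M)^2\,S_{m-1}^2},\qquad (S_0,S_1,S_2)=(1,\ a_i,\ a_ib_j).$$

The bound weakens for later stages because an earlier failure hides them.

## 4 DISCUSSION

The gain is in the argument. The finite-sample bound (1) could also be extracted from the multinomial covariance formula, but here it comes directly and the covariance bound follows from it. Our rescaling differs from the original in that it moves all agents. The original family changes only parameters involving one agent, a feature the theorem does not assert. Both families exchange competence for compatibility, so both exhibit the ambiguity that matters to a coordinator. As in the source theorem, the positive parts treat $M$ as known, and neither proof accounts for error in estimating it.

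## A PROOFS

### A.1 Proof of Theorem 1

**(i)** Since $\kappa<\lambda<1$, the parameter $\theta'$ lies in the open cube, and $k/\lambda$ is symmetric if $k$ is. For every plan,

$$(\lambda a_i)\,b_j\,(k_{ij}/\lambda)=a_i\,b_j\,k_{ij}.$$

Given any history, the next plan and its outcome thus have the same law under $\theta$ and $\theta'$. By induction so do all the data, and hence so does $\hat a_i$. Taking expectations in $|\hat a_i-a_i|+|\hat a_i-\lambda a_i|\ge(1-\lambda)a_i$ under this common law shows that one of the two risks is at least $(1-\lambda)a_i/2$.

**(ii)** Since $\Pr(Y=0,\,L=\ell)=(Mq)_\ell$, we have $\mathbb E Z=M^{-1}Mq=q$. The law of $(Y,L)$ therefore determines $q$, and with it

$$(S_0,S_1,S_2,S_3)=(1,\ a_i,\ a_ib_j,\ a_ib_jk_{ij}).$$

The parameters are the consecutive ratios of these positive numbers.

The matrix $M_\alpha$ fixes $(1,1,1)^\top$ and multiplies every vector orthogonal to it by $\beta=\alpha-\frac{1-\alpha}{2}=\frac{3\alpha-1}{2}\in[-\frac12,1]$. Its singular values are therefore $1,|\beta|,|\beta|$. This proves the claims about $M_\alpha$ in both (ii) and (iii).

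**(iii)** Write $\sigma=\sigma_{\min}(M)$. By Definition 1, $\|Z\|\le 1/\sigma$ on failure and $Z=0$ on success. The $Z_t$ are i.i.d. with mean $q$, so $\hat q_n$ is unbiased and $\sqrt n(\hat q_n-q)$ has covariance $\operatorname{Cov}(Z)$ for every $n$. The operator norm of a covariance matrix is at most its trace, so

$$\|\operatorname{Cov}(Z)\|_{\mathrm{op}}\ \le\ \operatorname{tr}\operatorname{Cov}(Z)\ =\ n\,\mathbb E\|\hat q_n-q\|^2\ =\ \mathbb E\|Z\|^2-\|q\|^2\ \le\ \frac{1-p(u)}{\sigma^2}.$$

By Markov's inequality, $\sqrt n(\hat q_n-q)$ is bounded in probability, which is $\sqrt n$-consistency. □

### A.2 Proof of Corollary 1

Let $d=\hat q_n-q$ and $\varepsilon=|\hat\rho_m-\rho_m|\le1$. Clipping to $[0,1]$ cannot increase the distance to $\rho_m$. Using $S_m=\rho_mS_{m-1}$, we obtain

$$|\hat S_{m-1}|\,\varepsilon\ \le\ |\hat S_m-\rho_m\hat S_{m-1}|\ =\ \Big|\,d_m+(1-\rho_m)\sum_{c<m}d_c\Big|\ \le\ \|d\|_1 ,$$

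where the first inequality is trivial if $\hat S_{m-1}=0$. Also $S_{m-1}\le|\hat S_{m-1}|+\|d\|_1$. Together with $\varepsilon\le1$, these give

$$S_{m-1}\,\varepsilon\ \le\ 2\|d\|_1\ \le\ 2\sqrt3\,\|d\|.$$

Squaring, taking expectations and applying (1) completes the proof. □
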